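# Optimal Information Loss of Hierarchical Exemplar Selection for a Planar Gaussian Cluster

Claude

*Autonomous unpublished manuscript*

**Abstract.** Furtlehner, Sebag and Zhang found that, in dimension two, the squared error of hierarchical affinity propagation doubles at each level of the hierarchy. We determine how much of this loss is unavoidable for a single planar Gaussian cluster of unknown centre. We consider all procedures on a $b$-ary tree of depth $h$ in which each node forwards at most $K$ of the items it receives, together with arbitrary side information. The loss is the scale of the limit law of the excess distortion, relative to that of the best exemplar. For $K=1$, fixed $h$ and $b\to\infty$, the minimax loss is $h+1$, against $2^{h+1}-1$ for hierarchical affinity propagation. For $h\to\infty$, with $b$ and $K$ varying arbitrarily, it is asymptotic to
$$\max\Bigl\{1,\ \bigl(K(1-b^{-K})h\bigr)^{1/K}-1\Bigr\}.$$
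Both values are attained by a linear-time procedure whose only side information is the centre of mass. In particular, the threshold for recovering the best exemplar with probability tending to one is $K\sim\log_2h$.

## 1 Introduction

Affinity propagation (AP) [1] represents each cluster by one of its own items, the exemplar, at a cost quadratic in the number $N$ of items. Following the divide-and-conquer scheme of Guha et al. [3], hierarchical AP (Hi-AP) reduces this cost by clustering small blocks, then the exemplars of these blocks, and so on. Furtlehner, Sebag and Zhang [2] studied the resulting loss of precision on a single cluster. In the limit of large blocks, they found that the law of the exemplar about the true centre is unaffected by the depth, except in the plane. There its variance doubles at every level.

This leaves open whether the planar loss belongs to Hi-AP or to hierarchical selection itself. A node might choose its exemplar differently, keep some spare candidates, or tell its parent more about the data it has seen. We know of no published improvement of the doubling, and of no published lower bound.

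Related work concerns other settings. The remedian [4] is an iterated median on the line, whose limit laws were obtained in [5]. Munro and Paterson [6] studied selection when a discarded item is lost for good, which is also our constraint. In their model, the one-pass median of randomly ordered data takes storage of order $\sqrt N$. The fast medoid algorithms of [7, 8, 9] keep access to the whole data set, so this constraint does not arise for them.

Here we find the optimal loss for a Gaussian cluster, including its constant. The exponential growth can be removed, but for fixed $K$ a loss of order $h^{1/K}$ remains whatever the nodes communicate. The optimal procedure carries centres of mass up the tree, a device familiar from BIRCH [10].

The mechanism is that candidates near the centre are lost when $K+1$ of them meet at one node. Their density $q$ then obeys a rate equation of the form $\dot q\propto-q^{K+1}$. Such equations were justified for coalescing random walks by van den Berg and Kesten [11] and by Stephenson [12], and we borrow their idea of going back a few steps to gain independence. The additional difficulty here is that the rule of elimination is arbitrary. It could discard candidates early, or assign different regions to different nodes, in order to prevent meetings.

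Section 2 defines the procedures and states the result. Section 3 reduces the problem to the survival probability of a point placed at the centre, and settles the case of fixed depth. Section 4 treats large depth. Three technical proofs are given in the appendices.

## 2 Hierarchical procedures

### 2.1 The model

Let $b\ge2$, $K\ge1$, $h\ge0$ be integers and $N=Kb^{h+1}$. Under $P_\theta$, the data $X_1,\dots,X_N$ are independent with law $\mathcal N(\theta,I_2)$. The centre $\theta\in\mathbb R^2$ is unknown.

We use the tree of [2]. It is the complete $b$-ary tree with levels $0,\dots,h+1$, whose leaves, at level $0$, hold $K$ indices each. A node $v$ of level $j$ is identified with the set of $n_j=Kb^j$ indices below it, and $\bar X_v$ is their centre of mass. The root is denoted by $o$.

A *hierarchical procedure* works as follows.

- A leaf forwards $S_v=v$.
- A node $v$ of level $1\le j\le h$ forwards a nonempty set $S_v$ of at most $K$ of the indices forwarded by its children. This set may be any measurable function of $(X_i)_{i\in v}$, and the function may depend on $v$.
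- Let $S^j$ be the union of the sets $S_v$ of level $j$. The root chooses an exemplar $c\in S^h$, as a function of all the data.

Letting a node see all the data below it accounts for any side information sent upwards. Such information may describe a discarded item, but cannot make it eligible again. Hi-AP with at most $K$ exemplars per block is a hierarchical procedure.

The distortion of the exemplar is
$$\sum_i|X_i-X_c|^2=\sum_i|X_i-\bar X_o|^2+2\mathcal E,\qquad \mathcal E=\frac N2|X_c-\bar X_o|^2 .$$
As in [2], the benchmark is the *best exemplar*, the data point nearest to $\bar X_o$. For this point $\mathcal E$ is asymptotically exponential with mean $1$.

### 2.2 The centre-of-mass procedure (CMP)

In CMP, each node computes $\bar X_v$ by averaging the centres of mass of its children. It forwards $\bar X_v$ and the $K$ received points nearest to $\bar X_v$, breaking ties by index. The root returns the received point nearest to $\bar X_o$. There are at most $2b^h$ internal nodes, each needing $O(bK)$ operations, so the total cost is $O(N)$.

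### 2.3 Optimal information loss

We consider sequences of parameters $(b,K,h)$ in two regimes, and define a number $\mathcal L$ in each.

**(A)** $K$ and $h$ are fixed and $b\to\infty$. Then $\mathcal L=\ell_h$, where
$$\ell_0=1,\qquad \ell_{j+1}=\frac{\ell_j}{1-(1+\ell_j)^{-K}}.$$

**(B)** $h\to\infty$, while $b$ and $K$ vary arbitrarily. Then
$$\mathcal L=\max\{1,(\kappa h)^{1/K}-1\},\qquad\kappa=K(1-b^{-K}).$$

**Proposition 2.1.** *In either regime, the following hold for every $\tau>0$.*

*(i) Every sequence of hierarchical procedures, randomized or not, satisfies*
$$\liminf\ \sup_\theta P_\theta(\mathcal E>\tau\mathcal L)\ge e^{-\tau}.$$

*(ii) For CMP, $P_\theta(\mathcal E>\tau\mathcal L)$ does not depend on $\theta$ and tends to $e^{-\tau}$.*

Regime (A) with $K=1$ is the setting of [2, Proposition 3.2], where the variance doubles at each of the $h+1$ clustering steps. After subtracting the independent fluctuation of $\bar X_o$, this is a loss of $2^{h+1}-1$ in our normalization. The optimum is $\ell_h=h+1$. For fixed $b$ and $K$, regime (B) gives an optimal loss of order $(\log N)^{1/K}$.

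## 3 Survival of a central point

Throughout, $C$ denotes absolute constants and $\phi$ the standard planar Gaussian density. We write
$$D_n(y,t)=\{z:\ n|z-y|^2/2\le t\},\qquad \nu_n(dz)=\frac n{2\pi}\,dz,$$
so that $\nu_n(D_n(y,t))=t$.

Let $P$ be the average of $P_\theta$ over a square $[0,\Pi)^2$. Choose $\Pi$ so large that all the data fall in the square with $P$-probability at least $1-1/N$. It suffices to prove (i) for $P$, and by conditioning on the random seed we may take the procedure deterministic.

Reducing each $X_i$ modulo $\Pi$ before applying the rules changes the output with probability at most $1/N$. We may therefore assume that the procedure is *periodic*, meaning invariant under a common shift of the data in $\Pi\mathbb Z^2$. CMP already has this property. The mean of a periodic function on the plane is denoted by $\langle\cdot\rangle$.

### 3.1 A change of measure

Let $P_x^i$ be the law $P_x$ with $X_i$ set equal to $x$. For $k\le h$ and a node $v$ of level at least $k$, define
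$$q_{k,v}(x)=\frac1{|v|}\sum_{i\in v}P_x^i(i\in S^k),\qquad q_k=\langle q_{k,o}\rangle .$$
Thus $q_k$ is the probability that a point placed at the true centre survives level $k$, and $1=q_0\ge q_1\ge\cdots$. For CMP, $q_{k,v}(x)=q_k$ for all $v$ and $x$.

**Proposition 3.1.** *Let $i\in v$, $n=|v|$ and $W_i=\exp(-n|X_i-\bar X_v|^2/2)$. Every periodic function $F\ge0$ of the data in $v$ satisfies*
$$E[FW_i]=\frac1n\langle E_x^iF\rangle .$$

*Proof.* Put $U_l=X_l-X_i$ for $l\in v$, so that $U_i=0$ and $W_i=e^{-n|\bar U|^2/2}$. The function $F$ depends only on $U$ and on $X_i$ modulo $\Pi$. Under $P$, the latter is uniform and independent of $U$. The density of $(U_l)_{l\ne i}$ under $P$ is
$$\int\prod_{l\in v}\phi(u_l+z)\,dz=\frac1n\,e^{n|\bar u|^2/2}\prod_{l\ne i}\phi(u_l),$$
while under $P^i_x$ it is $\prod_{l\ne i}\phi(u_l)$. ∎

Let $Z_{k,v}(t)$ be the number of $i\in v\cap S^k$ with $X_i\in D_{|v|}(\bar X_v,t)$. Write $\operatorname{av}_v$ for the average over the nodes of a level $j\ge k$. Proposition 3.1 gives
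$$q_k=\operatorname{av}_vE\sum_{i\in v\cap S^k}W_i=\operatorname{av}_v\int_0^\infty e^{-t}\,EZ_{k,v}(t)\,dt.\tag{3.1}$$
For $k<j\le h$ we have $Z_{j,v}\le\min(K,Z_{k,v})$, and hence
$$q_k-q_j\ \ge\ \operatorname{av}_v\int_0^\infty e^{-t}\,E\bigl(Z_{k,v}(t)-K\bigr)_+\,dt.\tag{3.2}$$
For CMP, equality holds when $k=j-1$.

### 3.2 Poisson approximation

Let $v$ have level $k+r$, with $r\ge1$, and let $n=|v|$. The letter $w$ runs over the children of $v$. We need two elementary estimates.

First, the measure $P_\theta(i\in S^k,X_i\in dz)$ has density $\phi(z-\theta)P_\theta(i\in S^k\mid X_i=z)$. The event $\{i\in S^k\}$ involves only $n_k$ points. By Pinsker's inequality, the conditional probability is therefore within $\sqrt{n_k}|z-\theta|/2$ of $P_z^i(i\in S^k)$. Also $0\le1-2\pi\phi(z-\theta)\le|z-\theta|$. So, for every Borel set $D\subset D_n(\theta,T)$,
$$\sum_w\Bigl|E_\theta\#\{i\in w\cap S^k:X_i\in D\}-\frac1b\int_Dq_{k,w}\,d\nu_n\Bigr|\le3\nu_n(D)\sqrt{T/b^r}.\tag{3.3}$$

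Second, any $l<n$ of the vectors $X_i-\bar X_v$ have a joint Gaussian density bounded by $(2\pi)^{-l}(1-l/n)^{-1}$. Writing $(z)_l$ for the falling factorial, we get
$$E_\theta\bigl(Z_{0,v}(t)\bigr)_l\le2t^l\qquad\text{if }n\ge2l.\tag{3.4}$$

**Proposition 3.2.** *Let $G$ be a periodic Borel set and $t>0$. Put*
$$Z_w=\#\{i\in w\cap S^k:X_i\in G\cap D_n(\bar X_v,t)\},\qquad\Lambda_w(y)=\frac1b\int_{G\cap D_n(y,t)}q_{k,w}\,d\nu_n .$$
*Let $Y$ be uniform on $[0,\Pi)^2$ and, given $Y$, let the $\tilde Z_w$ be independent Poisson variables with means $\Lambda_w(Y)$. Under $P$, the two vectors can be coupled so that*
$$\sum_wE|Z_w-\tilde Z_w|\le C(1+t)^2\,b^{-r/20}.$$

*Proof.* See Appendix A. ∎

Set $g(q)=q^{K+1}/(1+q)^K$. Both $g(q)$ and $q-g(q)=\sum_{l=1}^K(q/(1+q))^l$ increase with $q$.

**Proposition 3.3.** *Let $\varepsilon_r=Cb^{-r/20}$, with $C$ large enough. Every periodic procedure satisfies*
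$$q_{j-r}-q_j\ge g(q_{j-r})-\varepsilon_r\qquad(1\le r\le j\le h),\tag{3.5}$$
$$P(\mathcal E>t)\ge\exp(-tq_{h+1-r})-(1+t)^2\varepsilon_r\qquad(1\le r\le h+1).\tag{3.6}$$
*CMP also satisfies*
$$q_{j-1}-q_j\le g(q_{j-r})\Bigl(1-\frac{b^{-K}}{(1+q_{j-r})^2}\Bigr)+\varepsilon_r\qquad(1\le r\le j\le h).\tag{3.7}$$

*Proof.* Apply Proposition 3.2 with $G=\mathbb R^2$ and $k=j-r$. The total mean $\Lambda=\sum_w\Lambda_w$ satisfies $\operatorname{av}_v\langle\Lambda\rangle=tq_k$.

A Poisson variable of mean $tq$, mixed over $e^{-t}dt$, is a geometric variable $Z$ with $\Pr(Z\ge l)=(q/(1+q))^l$. It has $E(Z-K)_+=g(q)$. Since $\mu\mapsto E(\mathrm{Poisson}(\mu)-K)_+$ is convex, (3.2) and Jensen's inequality give (3.5).

At the root, $Z_{k,o}(t)=0$ implies $\mathcal E>t$. The convexity of $e^{-\mu}$ then gives (3.6).

For CMP, $\Lambda_w=tq_k/b$. Each child forwards at most $K$ points, so with $Z=\sum_wZ_w$,
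$$(Z_{j-1,v}(t)-K)_+\le(Z-K)_+-\mathbf 1\{Z=\max_wZ_w=K+1\}.$$
In the Poisson model mixed over $e^{-t}dt$, the last event has probability $b^{-K}q_k^{K+1}/(1+q_k)^{K+2}$. The equality case of (3.2) gives (3.7). ∎

### 3.3 Fixed depth

In regime (A) take $r=1$, so that $\varepsilon_1\to0$. The definition of $\ell_j$ reads $1/\ell_{j+1}=1/\ell_j-g(1/\ell_j)$. By induction, (3.5) gives $\limsup q_j\le1/\ell_j$ for every procedure, and (3.6) proves (i).

For CMP, (3.7) gives the reverse inequality, so $q_h\to1/\ell_h$. Moreover, $\mathcal E>t$ exactly when $Z_{h,o}(t)=0$. By Proposition 3.2, this event has probability $e^{-tq_h}+o(1)$, which proves (ii).

## 4 Scaling at large depth

We now work in regime (B). Put
$$\lambda=\log h,\qquad m=\lceil200\log_2h\rceil,$$
so that $\varepsilon_m=O(h^{-10})$. Note that $\mathcal L\le h$. By passing to subsequences, we may assume that one of two cases holds throughout.

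- *Small $K$:* $K\le\sqrt\lambda$. Then $\mathcal L\sim(\kappa h)^{1/K}$, which exceeds every power of $\lambda$.
- *Large $K$:* $K>\sqrt\lambda$. Then $\kappa^{1/K}\to1$, so $\mathcal L\sim\mathcal L'=\max\{1,h^{1/K}-1\}$.

### 4.1 Lower bound on the loss

We show that every periodic procedure satisfies
$$q_{h-2m}\le(1+o(1))/\mathcal L.\tag{4.1}$$
Together with (3.6) for $r=m$, this proves Proposition 2.1(i).

**Large $K$.** Suppose that $q_{h-2m}>(1+\eta)/\mathcal L'$ for a fixed $\eta\in(0,1)$. Then $\mathcal L'>1$. For all $k\le h-2m$ we have
$$q_k\ge1/h,\qquad1+1/q_k\le(1-\eta/4)h^{1/K}.$$
Hence $g(q_k)\ge q_ke^{\eta K/4}/h$, and (3.5) gives $q_{k+m}\le q_k\exp(-e^{\eta K/4}/(2h))$. Iterating at least $h/(2m)$ times, we obtain
$$q_{h-2m}\le\exp\bigl(-e^{\eta K/4}/(4m)\bigr)<1/h$$
for large $h$, a contradiction.

**Small $K$.** Inequality (3.5) counts only one level in $m$, which is now too wasteful. We need to show that no procedure can reduce the rate of loss per level.

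**Proposition 4.1.** *Let $K\le\sqrt\lambda$, $J=\lceil\lambda^3\rceil$ and $k+J\le h$. If $h^{-2/K}\le q_k\le\lambda^{-20}$, then*
$$q_k-q_{k+J}\ge(1-o(1))(1-b^{-K})\,J\,q_k^{K+1}.$$
*The term $o(1)$ tends to zero as $h\to\infty$, uniformly in $b$, $K$, $k$ and the periodic procedure.*

*Proof.* See Appendix B. ∎

We may assume that $q_{h-2m}\ge h^{-2/K}$, since otherwise (4.1) holds. As long as $q_k>\lambda^{-20}$, inequality (3.5) lowers $q_k$ by at least $g(\lambda^{-20})-\varepsilon_m=h^{-o(1)}$ every $m$ levels. Thus $q_k\le\lambda^{-20}$ after $h^{o(1)}$ levels.

From then on, up to level $h-2m$, convexity and Proposition 4.1 give
$$q_{k+J}^{-K}-q_k^{-K}\ge Kq_k^{-K-1}(q_k-q_{k+J})\ge(1-o(1))\kappa J.$$
Summing over consecutive windows of $J$ levels yields $q_{h-2m}^{-K}\ge(1-o(1))\kappa h$, which is (4.1).

### 4.2 Survival probability under CMP

We next show that CMP satisfies
$$q_h\ge(1-o(1))/\mathcal L.\tag{4.2}$$
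To use (3.7), we must know that $q_j$ varies slowly.

**Proposition 4.2.** *For CMP, for all $b$ and $K$ and all $1\le j\le h$,*
$$q_j^{-1/5}\le q_{j-1}^{-1/5}+C,\qquad q_{j-1}-q_j\le CK^{-44}.$$

*Proof.* See Appendix C. ∎

Use the first bound if $q_j\le\lambda^{-20}$ and the second otherwise. For $m\le j\le h$, this gives
$$q_{j-m}\le(1+C/\lambda)\,q_j\qquad\text{whenever }q_j\le\lambda^{-20}\text{ or }K>\sqrt\lambda.\tag{4.3}$$

**Small $K$.** Let $j_0$ be the first level with $q_{j_0}\le\lambda^{-20}$. If there is none, (4.2) holds. Otherwise Proposition 4.2 shows that $j_0>m$ and $q_{j_0}^{-K}=h^{o(1)}$.

Let $j>j_0$ and suppose that $q_{j-1}^{-K}\le h^2$. By (4.3), $q_{j-m}^{K+1}\sim q_j^{K+1}\ge h^{-4}/2$. Then (3.7) with $r=m$ gives, uniformly in $j$,
$$q_j^{-K}-q_{j-1}^{-K}\le Kq_j^{-K-1}(q_{j-1}-q_j)\le(1+o(1))\kappa .$$
By induction the supposition holds up to $j=h$, and $q_h^{-K}\le(1+o(1))\kappa h$.

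**Large $K$.** Fix $\eta\in(0,1/2)$ and put $a=(1-\eta)/\mathcal L'$. It suffices to show that $q_h\ge(1-o(1))a$, so we may assume that there is a first level $j_0$ with $q_{j_0}\le a$. By (4.3), $q_m\to1$, so $j_0>m$. Two more applications of (4.3) give $q_{\min(h,j_0+m)}\ge(1-o(1))a$.

By (3.7), each later level lowers $q_j$ by at most $g(a)+\varepsilon_m$. Since $1+1/a\ge(1+\eta/2)h^{1/K}$, the total decrease is at most
$$a(1+\eta/2)^{-K}+h\varepsilon_m=o(a).$$
This proves (4.2).

### 4.3 Limit law of the exemplar

By (4.1) and (4.2), CMP has $q_j\sim1/\mathcal L$ for $h-2m\le j\le h$. Put $t=\tau\mathcal L$. We may assume that $\mathcal L$ is bounded or tends to infinity.

**Bounded $\mathcal L$.** Let $k=h+1-m$. Proposition 3.2 gives $P(Z_{k,o}(t)=0)\to e^{-\tau}$. The difference $Z_{k,o}-Z_{h,o}$ is nondecreasing in $t$, so (3.1) yields
$$E[Z_{k,o}(t)-Z_{h,o}(t)]\le e^t(q_k-q_h).\tag{4.4}$$
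The right side tends to zero, and (ii) follows.

**Unbounded $\mathcal L$.** We first record a property of CMP. If $i$ is discarded at $v$, at most $K-1$ of the retained points come from the child containing $i$. Another child has therefore forwarded a point $X_{i'}$ at least as close to $\bar X_v$ as $X_i$, and
$$|X_{i'}-\theta|\le|X_i-\theta|+2|\bar X_v-\theta|.\tag{4.5}$$

Let $r=\lceil100\log_2\mathcal L\rceil\le m$ and $k=h+1-r$. By Proposition 3.2, $\min_{i\in S^k}N|X_i-\bar X_o|^2/(2\mathcal L)$ tends in law to a standard exponential variable. Since $N|\bar X_o-\theta|^2$ is bounded in probability, we may replace $\bar X_o$ by $\theta$, both here and in the minimum over $S^h$ that equals $\mathcal E/\mathcal L$. It remains to show that the point of $S^k$ nearest to $\theta$ belongs to $S^h$ with probability tending to one.

Suppose that this point $X_i$ lies in $D_N(\theta,t)$ and is discarded at a node $v$ of size $n$. Put $T=\sqrt{\mathcal L}$. By (4.5), one of two events occurs:

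1. $\bar X_v\notin D_n(\theta,T)$;
2. another child of $v$ has a point of $S^k$ in the annulus about $\theta$ with inner radius $|X_i-\theta|$ and width $2\sqrt{2T/n}$.

We take a union bound over $i$ and over the at most $r$ possible levels of $v$.

Given $X_i=z\in D_N(\theta,t)$, the first event has probability at most $e^{-(\sqrt T-1)^2}$, because $t\le N$ for large $h$. The expected number of data points in $D_N(\theta,t)$ is at most $t$. The total contribution is thus at most $rt\,e^{-(\sqrt T-1)^2}\to0$.

The annulus lies in $D_n(\theta,4t)$ and has $\nu_n$-measure at most $4\sqrt{tT}+4T=O(\mathcal L^{3/4})$. Apply (3.3) to $S^{k-r}\supset S^k$. Given the data of the child containing $i$, the second event then has probability $O(\mathcal L^{-1/4})$. By (3.3) again, the expected number of points of $S^k$ in $D_N(\theta,t)$ is $O(1)$. The total contribution is $O(r\mathcal L^{-1/4})\to0$.

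Since $\tau$ can be taken arbitrarily large, the proof of Proposition 2.1 is complete. ∎

### 4.4 Recovery of the best exemplar

**Proposition 4.3.** *Let $h\to\infty$, with $b$ arbitrary. If $\liminf K/\log_2h\ge1$, CMP returns the best exemplar with probability tending to one. If $\limsup K/\log_2h<1$, no hierarchical procedure does so uniformly in $\theta$.*

*Proof.* Proposition 3.2 with $k=0$ shows that the best exemplar has $P(\mathcal E>t)\to e^{-t}$.

In the first case $\mathcal L\to1$, so $q_h\to1$. Inequality (4.4) also holds for $k=0$. Hence, for each fixed $t$, all points of $D_N(\bar X_o,t)$ reach the root with probability tending to one.

In the second case $\liminf\mathcal L>1$, and recovery would contradict Proposition 2.1(i). ∎

## 5 Discussion and perspectives

The planar loss found in [2] has two sources. One is that Hi-AP estimates the centre again from the surviving exemplars, and passing the centre of mass removes it. The other is that good candidates meet and eliminate one another. This cannot be avoided, but it slows down as candidates become rare, which explains the polynomial growth in $h$. At bounded branching, about $\log_2\log N$ items per node are necessary and sufficient to suppress it.

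Proposition 3.1 also shows why the plane is critical. In dimension $d$ the same computation has $n^{-d/2}$ in place of $1/n$, and gives $q_j\le Kn_j^{d/2-1}$. On the line, keeping $q_j$ bounded below thus requires $K$ of order at least $\sqrt{n_j}$, the scale found in [6]. The size of the node drops out exactly when $d=2$.

Our results concern one Gaussian cluster, regular trees and convergence in law. The lower bound covers procedures that use only similarities between forwarded items, but CMP uses coordinates. It would be interesting to extend the limit law to other cluster shapes. The rate equation suggests that, for fixed $K$, the initial density at the centre is forgotten at large depth, but we have not proved this.

## A Proof of Proposition 3.2

We work under $P_\theta$, with $Y\sim\mathcal N(\theta,I_2/n)$. Averaging over $\theta$ then makes $Y$ uniform modulo $\Pi$.

Put $B=b^r$, $T=4(t+\log B)$ and $\Omega=D_n(\theta,T)$. We call the $B$ nodes of level $k$ below $v$ *blocks*. The number of points of a block in $\Omega$ has mean at most $T/B$ and second factorial moment at most $(T/B)^2$. Let $\xi$ be the set of pairs $(i,X_i)$ with $i\in v\cap S^k$ and $X_i\in\Omega$.

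**Decoupling the centre of mass.** Take an independent copy $X'$ of the sample. Exchange the two copies of a block whenever at least one of them has a point in $\Omega$. This condition is symmetric, so the resulting pair $(\tilde X,\tilde X')$ again consists of two independent samples.

Membership in $S^k$ is decided within a block, so $\xi$ is a function of $\tilde X'$. The centre of mass $Y$ of $\tilde X$ over $v$ therefore has the required law and is independent of $\xi$. Moreover,
$$Y-\bar X_v=\frac1B\sum_{\text{blocks }u}\mathbf 1\{u\text{ exchanged}\}\,(\bar X'_u-\bar X_u).$$
The terms are independent and symmetric, and each block is exchanged with probability at most $2T/B$. The Cauchy–Schwarz inequality gives $nE|Y-\bar X_v|^2\le C\sqrt{T/B}$.

Outside an event of probability $C\sqrt TB^{-1/4}+2e^{-T/4}$, we thus have $n|Y-\bar X_v|^2/2\le B^{-1/4}$, and both centres lie in $D_n(\theta,T/4)$. In that case the discs $D_n(\bar X_v,t)$ and $D_n(Y,t)$ lie in $\Omega$. Their symmetric difference lies in an annulus, determined by $Y$, of $\nu_n$-measure at most $C\sqrt TB^{-1/8}$.

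The process $\xi$ is independent of $Y$ and has intensity at most $\nu_n$. So the annulus contains a point of $\xi$ with probability at most $C\sqrt TB^{-1/8}$. Up to these errors, the $Z_w$ are the counts of $\xi$ in $G\cap D_n(Y,t)$.

**Counting.** Condition on $Y=y\in D_n(\theta,T/4)$. The counts of the different blocks are independent. By the two moment bounds above, each is within total variation $C(T/B)^2$ of a Poisson variable with the same mean. We sum these counts within each child. By (3.3), replacing the resulting means by $\Lambda_w(y)$ costs at most $3t\sqrt{T/B}$.

The total variation distance between the laws of $(Z_w)$ and $(\tilde Z_w)$ is therefore at most
$$C\bigl(T^2B^{-1/8}+e^{-T/4}\bigr)\le C(1+t)^2B^{-1/10}.$$
Both $\sum_wZ_w$ and $\sum_w\tilde Z_w$ have $L^2$ norm at most $C(1+t)$. For the first this follows from (3.4), or is trivial if $n\le3$. For the second it follows from $\sum_w\Lambda_w\le t$. A maximal coupling and the Cauchy–Schwarz inequality finish the proof. ∎

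## B Proof of Proposition 4.1

Write $q=q_k$ and $\Delta=q_k-q_{k+J}$. We may assume that $\Delta\le Jq^{K+1}$. Since $q^{K+1}\ge h^{-4}$, errors of order $\lambda^2h^{-10}$ are negligible.

We consider the levels $k+m\le j\le k+J$, of which there are $(1-o(1))J$. Let $\operatorname{Av}$ denote $\operatorname{av}_v$ followed by the average over these levels. For a node $v$ of size $n$, put
$$M_v(x,t)=\int_{D_n(x,t)}q_{k,v}\,d\nu_n .$$
Let $G_v$ be the periodic set of points $x$ such that

- **(a)** $M_v(x,4\lambda)\le\lambda^{-4}$;
- **(b)** $b^{-1}q_{k,w}(x)\le(b^{-1}+\lambda^{-1/2})\,q_{k,v}(x)$ for every child $w$ of $v$.

On $G_v$ the candidates are sparse, and no child supplies much more than its share.

**Step 1: most candidates lie in $G_v$.** We claim that
$$\operatorname{Av}\langle q_{k,v}\mathbf 1_{G_v}\rangle\ge(1-C/\lambda)\,q.\tag{B.1}$$

Consider (a). By (3.2), $\Delta\ge e^{-1}\operatorname{av}_vP(Z_{k,v}(1)>K)$ at each of our levels. Since $M_v(x,1)\le1$, Proposition 3.2 gives
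$$\operatorname{av}_v\langle M_v(\cdot,1)^{K+1}\rangle\le e^2(K+1)!\,(\Delta+Ch^{-10})\le C(K+1)!\,Jq^{K+1}.$$
The disc $D_n(0,4\lambda)$ is covered by $C\lambda$ translates of $D_n(0,1)$. By the inequalities of Minkowski and Markov, the average proportion of points $x$ violating (a) is, for large $h$, at most
$$C(K+1)!\,J\,(C\lambda^5q)^{K+1}\le(\lambda^8q)^{K+1}\le q(\lambda^{16}q)^K\le q/\lambda .$$
As $q_{k,v}\le1$, these points contribute at most $q/\lambda$ to $\operatorname{Av}\langle q_{k,v}\rangle=q$.

For (b) we use a standard entropy increment argument. Where $q_{k,v}(x)>0$, the numbers $p_w=q_{k,w}(x)/(bq_{k,v}(x))$ form a probability vector. Let $H_j=\operatorname{av}_v\langle q_{k,v}\log q_{k,v}\rangle$, the average being over level $j$. Then $q\log q\le H_j\le0$ and
$$H_{j-1}-H_j=\operatorname{av}_v\Bigl\langle q_{k,v}\sum_wp_w\log(bp_w)\Bigr\rangle .$$
The inner sum is nonnegative. By Pinsker's inequality, it is at least $2/\lambda$ where (b) fails. Summing over the levels, we find that the points violating (b) contribute at most
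$$C\lambda q\log(1/q)/J\le Cq/\lambda,$$
because $\log(1/q)\le2\lambda$. This proves (B.1).

**Step 2: meetings are frequent.** Let $A_v=\{i\in v\cap S^k:X_i\in G_v\}$. For $t\le\lambda$, let $\mathcal C_v(t)$ be the event that $D_n(\bar X_v,t)$ contains exactly $K+1$ points of $A_v$, not all from one child. Apply Proposition 3.2 with $G=G_v$, and write $\Lambda=\sum_w\Lambda_w$. We obtain
$$P(\mathcal C_v(t))=\frac1{(K+1)!}\Bigl\langle e^{-\Lambda}\Bigl(\Lambda^{K+1}-\sum_w\Lambda_w^{K+1}\Bigr)\Bigr\rangle+O(\lambda^2h^{-10}).$$

A disc $D_n(y,t)$ that contains a point $x\in G_v$ lies in $D_n(x,4\lambda)$. Hence (a) gives $\Lambda\le\lambda^{-4}$ everywhere. By (b),
$$\sum_w\Lambda_w^{K+1}\le(b^{-1}+\lambda^{-1/2})^K\Lambda^{K+1}\le(b^{-K}+C\lambda^{-1/2})\Lambda^{K+1}.$$
Jensen's inequality, (B.1) and $K\le\sqrt\lambda$ give
$$\operatorname{Av}\langle\Lambda^{K+1}\rangle\ge(1-o(1))(tq)^{K+1}.$$
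Finally, $\int_0^\lambda e^{-t}t^{K+1}dt/(K+1)!\ge1-(K+2)/\lambda$ by Markov's inequality. Altogether,
$$\operatorname{Av}\int_0^\lambda e^{-t}P(\mathcal C_v(t))\,dt\ge(1-o(1))(1-b^{-K})\,q^{K+1}.\tag{B.2}$$

**Step 3: meetings cannot be anticipated.** Let $v$ have level $j$. For $i\in v$, let $F_i$ be the indicator of the following event: $i\in A_v\setminus S^{j-1}$, and a child of $v$ not containing $i$ has a point of $S^k$ in $D_n(X_i,4\lambda)$.

On $\mathcal C_v(t)$, either all $K+1$ points belong to $S^{j-1}$, or one of them has $F_i=1$. Therefore
$$\int_0^\lambda e^{-t}P(\mathcal C_v(t))\,dt\le\int_0^\infty e^{-t}E(Z_{j-1,v}(t)-K)_+\,dt+\sum_{i\in v}E[F_iW_i].\tag{B.3}$$
By (3.2), the first term on the right has average at most $q_{j-1}-q_j$ over level $j$.

By Proposition 3.1, the second term equals $n^{-1}\sum_i\langle E_x^iF_i\rangle$. Under $P_x^i$, the indicator $F_i$ vanishes unless $x\in G_v$. The event $\{i\in S^k\setminus S^{j-1}\}$ depends only on the child containing $i$, and the other children are independent of it. For $x\in G_v$, (3.3) and (a) show that they have a point of $S^k$ in $D_n(x,4\lambda)$ with probability at most $2\lambda^{-4}$. The average of the second term is thus at most
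$$2\lambda^{-4}(q_k-q_{j-1})\le2\lambda^{-4}\Delta .$$

Summing (B.3) over the levels and using (B.2), we obtain
$$(1-o(1))(1-b^{-K})\,Jq^{K+1}\le(1+2J\lambda^{-4})\,\Delta .$$
Since $J\lambda^{-4}\to0$, the proposition follows. ∎

## C Proof of Proposition 4.2

CMP keeps the $K$ largest of the $bK$ weights $W_i$ that it receives, so (3.1) gives
$$q_j\ge q_{j-1}/b.\tag{C.1}$$
Write $q=q_{j-1}$, and let $r\ge1$ be the least integer with $b^r\ge q^{-1/2}$. By (C.1), $r\le j$ and $q_{j-r}\le b^{r-1}q\le q^{1/2}$.

Put $T=2\log(e/q)$, and let $v\ni i$ have level $j$ and size $n$. Under $P_x^i$, the event $\bar X_v\notin D_n(x,T)$ has probability at most $e^{-T}$. Outside this event, (4.5) shows that $i$ can be discarded at $v$ only if $i\in S^{j-1}$ and another child has a point of $S^{j-r}$ in $D_n(x,4T)$. These two events are independent. Using (3.3) and averaging over $i$, we get
$$q-q_j\le e^{-T}+4Tq\Bigl(q_{j-r}+3\sqrt{4T/b^r}\Bigr)\le q^2+CT^{3/2}q^{5/4}\le C_1q^{6/5},$$
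with $C_1$ an absolute constant.

If $C_1q^{1/5}\le1/2$, it follows that
$$q_j^{-1/5}\le q^{-1/5}(1-C_1q^{1/5})^{-1/5}\le q^{-1/5}+C_1.$$
Otherwise $q$ is bounded below by a positive absolute constant. By (C.1) and (3.7) with $r=1$,
$$q_j\ge\max\{q/b,\ q/2-Cb^{-1/20}\}.$$
This is bounded below uniformly in $b$, so $q_j^{-1/5}\le C$. The first inequality is proved.

For the second we may assume that $K\ge45$, so that $n\ge90$. Every integer $z\ge0$ satisfies $(z-K)_+\le(z)_{45}/(K)_{44}$. The equality case of (3.2), together with (3.4), gives
$$q_{j-1}-q_j\le\frac{2\cdot45!}{(K)_{44}}\le CK^{-44}.\qquad∎$$
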